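\documentclass[11pt]{amsart}
\usepackage[margin=1.0in]{geometry}
\usepackage{amssymb,tcolorbox}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\Var}{\operatorname{Var}}

\title{The Sharp Minimax Constant of the Stochastic Bandit with Many Plays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the stochastic bandit in which the player pulls $m$ out of $K$ arms in each of $T$ rounds and observes the reward, in $[0,1]$, of every pulled arm. Its minimax regret was known only up to a constant factor. When $m$, $K/m$ and $mT/K$ tend to infinity, at arbitrary relative rates, we prove that the minimax regret is $(c+o(1))\sqrt{mKT}$, where $c=\max_{L>0}L/\sqrt{2(e^L-1)}\approx 0.569$. The best upper bound previously known to us has the constant $2\sqrt2$. Our lower bound is non-asymptotic and comes from a discrete differential inequality for the fraction of wasted plays. The matching player repeats one-sided sequential tests against a threshold that it calibrates on a random sample of the arms. We also show that an oblivious adversary can force a constant of at least $1/\sqrt2$, so no guarantee that holds for adversarial rewards can reach $c$.
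\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

In a \emph{stochastic bandit}, a \emph{player} repeatedly samples from unknown distributions (\emph{arms}). Her \emph{regret} is the expected reward that she loses by not knowing which arms are best. The order of the worst-case regret is understood in most standard models, but the constant in front of it is not. The question goes back to Vogel \cite{vogel}. For two Bernoulli arms and $T$ rounds, the coefficient of $\sqrt T$ lies between $0.306$ and $0.376$ \cite{bather,vogel}, and finer estimates are numerical \cite{kolnogorov}. The difficulty is that a sharp constant requires an exact balance between exploration and exploitation on the hardest instance, by a player who must also do well on every other instance.

We answer this question for the bandit with \emph{multiple plays} \cite{avw}, also called the $m$-set semi-bandit, when the number of plays is large. An \emph{instance} $\nu$ consists of $K$ distributions on $[0,1]$, with means $\mu_1,\dots,\mu_K$. The player knows $m$, $K$ and $T$, but not $\nu$.

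\begin{tcolorbox}
\emph{The bandit with $m$ plays.} In each round $t=1,\dots,T$:
\begin{enumerate}
\item The player chooses a set $A_t$ of exactly $m$ arms, using her past observations and private randomness.
\item Each arm in $A_t$ produces an independent reward from its distribution.
\item The player observes these $m$ rewards.
\end{enumerate}
\end{tcolorbox}

Let $O$ be a set of $m$ arms with the largest means. For a set $A$ of $m$ arms, put $r(A)=\sum_{i\in O}\mu_i-\sum_{i\in A}\mu_i$. The regret of a player $p$ and the \emph{minimax regret} are
\[
R(p,\nu)=\E\sum_{t=1}^T r(A_t)\quad\text{and}\quad R^*=\inf_p\sup_\nu R(p,\nu).
\]
We work in the regime
\begin{equation}\label{eq:regime}
m\to\infty,\qquad K/m\to\infty,\qquad n:=mT/K\to\infty .
\end{equation}
Thus there are many plays, they cover a small fraction of the arms, and the average arm is pulled many times. No other relation among the parameters is assumed. Here $R^*$ is known to be of order $\sqrt{mKT}$ \cite{abl,toprank}. We prove that $R^*/\sqrt{mKT}$ converges to an explicit number $c\approx0.569$.

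The following heuristic explains where $c$ comes from. Suppose that about $m$ good arms have mean $\frac12+\gamma/\sqrt n$ and that the others have mean $\frac12$. Let $s(x)$ be the fraction of the good arms that are still unfound at time $xT$. If the found arms are played, then $s(x)$ is also the fraction of the plays left over for searching. The discovery rate is proportional to each of these two quantities, and the information in one pull fixes the coefficient:
\begin{equation}\label{eq:ode}
s'=-2\gamma^2s^2,\qquad s(0)=1.
\end{equation}
The regret divided by $\sqrt{mKT}$ is then $\gamma\int_0^1s\,dx=\log(1+2\gamma^2)/(2\gamma)$, and $c$ is the maximum of this function.

Most of the work lies in showing that no other instance is harder, and that the player does not need to know the instance. There are three main ideas.
\begin{enumerate}
\item The constraint $|A_t|=m$ turns the standard change-of-measure inequality into a closed inequality for the fraction of wasted plays. This is a one-sided discrete form of \eqref{eq:ode}, and every player obeys it.
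\item If the same test is repeated on every arm, the expected number of unfound optimal arms is log-convex in the number of repetitions. This gives the bound suggested by \eqref{eq:ode} for arbitrary means and arbitrary reward distributions.
\item The only feature of the instance that the tests need is one threshold, the root of a monotone equation. Since $m$ is large, the root can be estimated cheaply from a random sample of the arms.
\end{enumerate}
These ideas improve the existing bounds as follows.
\begin{enumerate}
\item In the regime \eqref{eq:regime}, the constant in the upper bound drops from $2\sqrt2$ \cite{abl} to $c$, and $c$ cannot be improved (Theorem~\ref{thm:main}).
\item We obtain an explicit lower bound for every horizon and all $K\ge3m$ (Theorem~\ref{thm:lower}).
\item Against an oblivious adversary, the constant is at least $1/\sqrt2>c$ (Theorem~\ref{thm:adv}).
\end{enumerate}
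We do not determine the constant when $m$ stays bounded, which includes the classical case $m=1$.

Section~\ref{sec:notation} fixes the notation and Section~\ref{sec:main} states the results. Section~\ref{sec:existing} compares them with earlier work, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

\section{Notation}\label{sec:notation}

We write $[K]=\{1,\dots,K\}$, $x^+=\max(x,0)$ and $x^-=\max(-x,0)$. Logarithms are natural, $h$ is the binary entropy, and $\kl(x,y)$ is the Kullback--Leibler divergence between Bernoulli distributions with means $x$ and $y$. We call the $m$ plays of a round \emph{slots}. Throughout,
\[
\rho=m/K,\qquad n=\rho T,\qquad \Lambda=\sqrt{mKT}=K\sqrt n=mT/\sqrt n .
\]
All limits are taken in the regime \eqref{eq:regime}, with auxiliary constants such as $\delta$ held fixed. Every $o(\cdot)$ term is uniform over instances and over any history on which we condition. In asymptotic statements we assume without comment that $m$, $1/\rho$ and $n$ are large enough.

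\section{Main results}\label{sec:main}

\subsection{The leading order term of the minimax regret}

Define
\begin{equation}\label{eq:c}
c=\max_{L>0}\frac{L}{\sqrt{2(e^L-1)}}=\max_{\gamma>0}\frac{\log(1+2\gamma^2)}{2\gamma}.
\end{equation}
The two expressions agree under the substitution $e^L=1+2\gamma^2$. The maximizer is the positive root $L\approx1.594$ of $L=2(1-e^{-L})$. It corresponds to $\gamma\approx1.400$ and gives $c\approx0.569$.

\begin{theorem}\label{thm:main}
In the regime \eqref{eq:regime}, $R^*=(c+o(1))\sqrt{mKT}$.
\end{theorem}

The lower bound follows from Theorem~\ref{thm:lower} by maximizing over $\gamma$. The upper bound follows from Theorem~\ref{thm:upper} by letting $\delta\to0$.

\subsection{Lower bounds using a two-level prior}

Assume $K\ge3m$ and fix gaps $\Delta_1,\dots,\Delta_T\in(0,\frac12)$. Make each arm \emph{good} independently with probability $\rho$, and \emph{bad} otherwise. In round $t$, rewards are independent Bernoulli variables with mean $\frac12+\Delta_t$ for good arms and $\frac12$ for bad arms. Let $ms_t$ be the expected number of bad arms in $A_t$. Put
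\[
I_t=\kl(\tfrac12,\tfrac12+\Delta_t)=-\tfrac12\log(1-4\Delta_t^2),
\]
\[
\rho_1=\frac{m}{K-m},\qquad \rho_2=\frac m{K-2m},\qquad \beta=\exp\Big(-\frac{h(\rho_1)}{1-\rho_1}\Big).
\]
As $\rho\to0$, we have $\beta\to1$ and $\rho_2/\rho\to1$.

\begin{lemma}\label{lem:info}
For every player and every $t$,
\begin{equation}\label{eq:info}
s_t\ge\beta e^{-v_t},\qquad\text{where } v_t=\rho_2\sum_{u<t}I_us_u .
\end{equation}
Moreover, her regret against a set of $m$ arms containing as many good arms as possible, averaged over the prior, is at least $\sum_t\Delta_t(ms_t-\sqrt m/2)$.
\end{lemma}

For a constant gap, \eqref{eq:info} can be summed explicitly. This is done in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let $K\ge3m$, $\Delta\in(0,\frac12)$ and $I=-\frac12\log(1-4\Delta^2)$. For every $T$,
\[
R^*\ge\Delta\Big(\frac{m\log(1+\beta\rho_2IT)}{\rho_2I}-\frac{T\sqrt m}2\Big).
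\]
For $\Delta=\gamma/\sqrt n$ with $\gamma>0$ fixed, the right side is $\big(\frac{\log(1+2\gamma^2)}{2\gamma}+o(1)\big)\Lambda$.
\end{theorem}

A gap that grows with time does more damage. Let $R^*_{\rm adv}$ be the minimax expected regret when the rewards form an arbitrary table in $[0,1]^{K\times T}$, fixed in advance, and the benchmark is the best set of $m$ arms in hindsight.

\begin{theorem}\label{thm:adv}
In the regime \eqref{eq:regime}, $R^*_{\rm adv}\ge(1/\sqrt2-o(1))\sqrt{mKT}$.
\end{theorem}

\subsection{Tests and the cost of unfound arms}

Fix $\delta\in(0,\frac15]$ and set
\[
J=\lceil\delta^{-3}\rceil,\qquad a=\frac{c\sqrt n}{2J},\qquad N=\lceil n/\sqrt\rho\rceil,\qquad \epsilon=(nN)^{-1/4}.
\]
These choices give
\begin{equation}\label{eq:scales}
n=o(N),\quad N=o(T),\quad mT\epsilon=o(\Lambda),\quad a+1=o(N\epsilon),\quad N\epsilon^2\ge\rho^{-1/4}.
\end{equation}
For a \emph{threshold} $\theta\in[0,2]$, write $z_i=\mu_i-\theta$. Every set $A$ of $m$ arms has $|O\setminus A|=|A\setminus O|$, so
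\begin{equation}\label{eq:price}
r(A)=\sum_{i\in O\setminus A}z_i-\sum_{i\in A\setminus O}z_i\le\sum_{i\in O\setminus A}z_i^++\sum_{i\in A}z_i^- .
\end{equation}
Our player will spend about $c\Lambda/2$ on each of the last two sums.

A \emph{test} of arm $i$ at threshold $\theta$ draws an independent allowance $a'$, uniform on $[a,a+1]$, and then pulls the arm repeatedly. Let $Z_k$ be the sum of its first $k$ rewards. The test \emph{fails}, and stops, at the first $k\le N$ with $Z_k-k\theta<-a'$. If there is no such $k$, it \emph{passes} after $N$ pulls. Let $\varphi_i(\theta)$ be the probability of failure and $w_i(\theta)$ the expected number of pulls.

\begin{lemma}\label{lem:test}
The functions $\varphi_i$ and $w_i$ are continuous, $\varphi_i$ is nondecreasing, and $w_i$ is nonincreasing. Moreover:
\begin{enumerate}
\item[(a)] $\varphi_i\le\exp(-8az_i^+)$;
\item[(b)] $z_i^-w_i\le a+3$;
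\item[(c)] if $z_i<-\epsilon$, then $|z_i|(1-\varphi_i)\le\epsilon\exp(-\rho^{-1/4}/2)$.
\end{enumerate}
\end{lemma}

The player will sweep through the arms up to $J$ times, keeping each arm that passes a test. By (b), the tests cost about $KJa=c\Lambda/2$. If $f_j$ slots are free during sweep $j$, that sweep takes a time proportional to $1/f_j$. The next lemma bounds the resulting time average of the first sum in \eqref{eq:price}.

\begin{lemma}\label{lem:core}
For $i\in[m]$, let $\zeta_i\ge0$ and $0\le\varphi_i\le e^{-8a\zeta_i}$. Put $\sigma_j=\sum_i\varphi_i^j$ and $g_j=\sum_i\zeta_i\varphi_i^j$, with $\varphi_i^0=1$. Let $f_1,\dots,f_J>0$ be such that $\sigma_j-f_j$ is nonnegative and nondecreasing in $j$. Then
\[
\frac{\sum_{j=1}^Jg_j/f_j}{\sum_{j=1}^J1/f_j}\le\frac{c^2m}{4aJ}=\frac{c\Lambda}{2T}.
\]
\end{lemma}

\subsection{An asymptotically optimal player}

The sweeps are too slow for arms with very large gaps, and they may end before the horizon. We handle both cases with the mirror descent player of \cite{abl}, started from a point that favors a given set $H$.

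\begin{lemma}\label{lem:md}
Let $H\subset[K]$ with $|H|\le m$, let $\lambda\in[\rho,1]$, and let $T'\ge1$. There is a player such that, for every instance and every set $U$ of $m$ arms,
\[
\E\sum_{t=1}^{T'}\big(r(A_t)-r(U)\big)\le\lambda^{1/4}\Big(3+\frac{|U\setminus H|}{\lambda m}\Big)\sqrt{mKT'} .
\]
\end{lemma}

We next describe the choice of threshold. Suppose that the player holds a preliminary set $V$ of $m$ arms, with estimates $\hat\mu_i$ of their means. Define a smoothed count of the estimates above $\theta$ by
\[
\alpha(\theta)=\sum_{i\in V}\min\Big\{1,\Big(1+\frac{\hat\mu_i-\theta}{\epsilon}\Big)^+\Big\}.
\]
Only arms outside $V$ will be tested. The expected work in one sweep, and the expected number of free slots after $j$ sweeps, are approximately
\[
w(\theta)=\sum_{i\notin V}w_i(\theta)\quad\text{and}\quad f_j(\theta)=m-\alpha(\theta)-\sum_{i\notin V}\big(1-\varphi_i(\theta)^j\big).
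\]
Put
\begin{equation}\label{eq:psi}
\Psi(\theta)=\max\Big\{\frac{w}{T}\sum_{j=1}^J\frac1{f_j},\ \frac{\delta m}{f_J}\Big\}\ \text{ if } f_J>0,\qquad \Psi(\theta)=\infty\ \text{ otherwise}.
\end{equation}
The equation $\Psi(\theta)=1$ says that $J$ sweeps use up either the whole horizon or all but $\delta m$ of the slots.

The player estimates $\Psi$ from a \emph{pilot set} $P$. Each arm outside $V$ belongs to $P$ independently with probability $\pi=\delta^2/8$. Each pilot arm is assigned $J$ independent tests, and each test uses the same allowance and the same reward sequence at all thresholds. Let $\hat w(\theta)$ be the total number of pulls that these tests need at threshold $\theta$, divided by $\pi J$. Let
\[
\hat f_j(\theta)=m-\alpha(\theta)-\pi^{-1}\#\{i\in P:\text{ one of the first $j$ tests of $i$ passes at }\theta\}.
\]
Define $\hat\Psi$ by \eqref{eq:psi} with $\hat w$ and $\hat f_j$ in place of $w$ and $f_j$. Finally, let $T_1=\lceil\delta T\rceil$ and $q=\lfloor\delta m/2\rfloor$.

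\begin{tcolorbox}
\emph{The player $p^\delta$} runs the following phases until the horizon is reached.
\begin{enumerate}
\item For $T_1$ rounds, use Lemma~\ref{lem:md} with $H=\emptyset$ and $\lambda=1$. Let $V$ be the set played in a uniformly random one of these rounds.
\item Play $V$ for $N$ rounds. Rank its arms in decreasing order of their sample means $\hat\mu_i$, and let $y$ be the sample mean of rank $m-q$.
\item For $T_1$ rounds, run the pilot tests on the schedule of Appendix~\ref{app:pilot}. Set
$\theta=\inf\{\theta'\in[y,2]:\hat\Psi(\theta')\le1\}$, or $\theta=2$ if this set is empty.
\item \emph{Accept} the set $B$ of the $\lfloor\alpha(\theta)\rfloor$ highest ranked arms of $V$. In each round, play all accepted arms and continue all unfinished tests. Fill the other slots by starting fresh tests, at threshold $\theta$, on the remaining arms outside $V$ that have failed the fewest tests in this phase. Accept every arm that passes. End the phase just before the first round in which some arm would start its $(J+1)$st test.
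\item Let $H$ be the set that would have been played in that round. For the remaining rounds, use Lemma~\ref{lem:md} with this $H$ and $\lambda=\delta$.
\end{enumerate}
\end{tcolorbox}

The next two lemmas show that the pilot finds the right threshold and that the sweeps take the predicted time.

\begin{lemma}\label{lem:pilot}
The threshold $\theta$ is determined by what the player has observed at the end of Phase 3. Conditionally on Phases 1 and 2, we have $|\Psi(\theta)-1|\le\delta$ with probability $1-o(1)$. The regret in Phases 1--3 is at most $(8\sqrt\delta+\delta^2+o(1))\Lambda$.
\end{lemma}

To analyze Phase 4, we draw in advance the allowances and rewards of $J$ tests for each arm outside $V$, independently of everything else. This does not change the law of the game, and it gives every test an outcome even if the test is never run. Put
\[
F_j=m-|B|-\#\{i\notin V:\text{ one of the first $j$ tests of $i$ passes}\}.
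\]
Ignore the horizon for the moment. Let $t_0=0$, and for $1\le j\le J$ let $t_j\le\infty$ be the number of rounds of Phase 4 before the first round in which some arm would start its $(j+1)$st test. \emph{Sweep $j$} consists of the rounds $t$ of this phase with $t_{j-1}<t\le t_j$.

\begin{lemma}\label{lem:time}
In every round $t>t_j$ of Phase 4, each unplayed arm outside $V$ has failed at least $j$ tests. This includes the hypothetical round $t_J+1$.

Suppose that $|\Psi(\theta)-1|\le\delta$, and put $d_j=w(\theta)/f_j(\theta)$. Then $0\le d_0\le\dots\le d_J\le4\delta^2T$. Conditionally on Phases 1--3, with probability $1-o(1)$,
\begin{equation}\label{eq:good}
F_J\le f_J+\delta m\quad\text{and}\quad d_{j-1}-\frac{\delta^2T}J\le t_j-t_{j-1}\le d_j+\frac{\delta^2T}J\quad(1\le j\le J).
\end{equation}
\end{lemma}

Appendix~\ref{app:upper} combines these lemmas into the following bound. Table~\ref{tab} summarizes our results.

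\begin{theorem}\label{thm:upper}
For each $\delta\in(0,\frac15]$, in the regime \eqref{eq:regime},
\[
\sup_\nu R(p^\delta,\nu)\le\big(c+100\,\delta^{1/4}+o(1)\big)\sqrt{mKT}.
\]
\end{theorem}

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
\emph{Rewards} & \emph{Lower bound here} & \emph{Upper bound here} & \emph{Upper bound in} \cite{abl}\\ \hline
Stochastic & $c\approx0.569$ & $c\approx0.569$ & $2\sqrt2\approx2.828$\\
Oblivious adversarial & $1/\sqrt2\approx0.707$ & none & $2\sqrt2\approx2.828$\\ \hline
\end{tabular}
\medskip
\caption{Coefficients of $\sqrt{mKT}$ in the minimax regret in the regime \eqref{eq:regime}.}\label{tab}
\end{table}

\section{Relationship to existing results}\label{sec:existing}

For a \emph{fixed} instance, the optimal coefficient of $\log T$ with multiple plays was found in \cite{avw}, and Thompson sampling attains it for Bernoulli arms \cite{khn}. Those results do not determine $R^*$, because the hardest gap shrinks with $T$. The closest minimax results are the upper bound $2\sqrt{2mKT}$ of \cite{abl} and the lower bound of the same order, with a small absolute constant, in \cite{toprank}. For $m=1$, the constant in the upper bound was reduced to $\sqrt2$ in \cite{ls19}. These upper bounds also hold for adversarial rewards. By Theorem~\ref{thm:adv}, no refinement that keeps this property can prove Theorem~\ref{thm:main}. Recent work on a single play with many optimal arms \cite{ji} concerns the order of the regret.

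Sharp constants are known in some models with a \emph{given} prior, such as infinitely many Bernoulli arms with uniformly distributed means \cite{bp}. Theorem~\ref{thm:main} instead takes the supremum over all instances.

Several of our ingredients have earlier sources. Searching for a good arm by repeated one-sided sequential tests is studied, for two known distributions, in \cite{lpxg,mtn,ck}. Charging a common price for each play, as in \eqref{eq:price}, is the idea behind Whittle's relaxation \cite{whittle}. Tuning many parallel decisions to their estimated common distribution goes back to Robbins \cite{robbins}. The first step of Lemma~\ref{lem:info} is the change-of-measure inequality in the form used in \cite{gms}. Lemma~\ref{lem:md} is the analysis of \cite{abl} with a different starting point. To our knowledge, the closed inequality \eqref{eq:info}, Lemma~\ref{lem:core} and the calibration \eqref{eq:psi} are new.

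\section{Conclusion}\label{sec:conclusion}

We have found the leading order term of the minimax regret for stochastic bandits with many plays. Two-level Bernoulli instances with gap about $1.4\sqrt{K/(mT)}$ are asymptotically the hardest, and calibrated sequential tests attain the same regret bound on every instance. Our upper bound is asymptotic, and we have not tried to make its error terms small at practical sizes. We leave open the constant for bounded $m$, where the pilot set contains too few optimal arms, and for $m$ proportional to $K$. We also do not know whether Theorem~\ref{thm:adv} is sharp.

\appendix

\section{Proofs of Lemma~\ref{lem:info} and Theorems~\ref{thm:lower} and~\ref{thm:adv}}\label{app:lower}

\subsection{The information inequality}
Let $\Prob_i^0$ and $\Prob_i^1$ be the laws of the game conditionally on arm $i$ being bad and good, respectively. The types of the other arms and the player's private randomness have the same law under both. The chain rule for the divergence and the data processing inequality therefore give
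\[
\kl\big(\Prob_i^0(i\in A_t),\Prob_i^1(i\in A_t)\big)\le\sum_{u<t}I_u\,\Prob_i^0(i\in A_u).
\]
Since $|A_t|=m$, the definition of $s_t$ gives
\[
\frac1K\sum_i\Prob_i^0(i\in A_t)=\rho_1s_t,\qquad \frac1K\sum_i\Prob_i^1(i\in A_t)=1-s_t .
\]
Averaging over $i$ and using the joint convexity of $\kl$, we get
\[
\kl(\rho_1s_t,1-s_t)\le\rho_1\sum_{u<t}I_us_u .
\]
We have $\kl(x,1-s)\ge(1-x)\log(1/s)-h(x)$ and $\rho_1s_t\le\rho_1\le\frac12$. Hence the left side is at least $(1-\rho_1)\log(1/s_t)-h(\rho_1)$. Since $\rho_1/(1-\rho_1)=\rho_2$, this proves \eqref{eq:info}.

The number $G$ of good arms has mean $m$ and variance at most $m$. Thus $\E(m-G)^+=\frac12\E|G-m|\le\sqrt m/2$. The expected regret in round $t$ is
\[
\Delta_t\big(\E\min(m,G)-m(1-s_t)\big)\ge\Delta_t(ms_t-\sqrt m/2).
\]
This proves Lemma~\ref{lem:info}.

\subsection{A constant gap}
Take $\Delta_t=\Delta$, so that the prior is supported on stochastic instances. By \eqref{eq:info},
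\[
e^{v_{t+1}}\ge e^{v_t}(1+\rho_2Is_t)\ge e^{v_t}+\beta\rho_2I .
\]
Since $v_1=0$, we obtain $\rho_2I\sum_ts_t=v_{T+1}\ge\log(1+\beta\rho_2IT)$. The regret bound of Lemma~\ref{lem:info} now gives the inequality in Theorem~\ref{thm:lower}. If $\Delta=\gamma/\sqrt n$, then $\rho_2IT\to2\gamma^2$, $\Delta mT=\gamma\Lambda$ and $\Delta T\sqrt m=o(\Lambda)$. This gives the stated limit.

\subsection{A growing gap}
Fix $\eta>0$, put $x_t=1+\eta-t/T$, and take $\Delta_t=1/(x_t\sqrt{2n})$. The reward table can be drawn before the game, and the best set in hindsight earns at least as much as the set used in Lemma~\ref{lem:info}. The average adversarial regret of any player is therefore at least $(Q/\sqrt2-o(1))\Lambda$, where
\[
Q=\frac1T\sum_{t=1}^T\frac{s_t}{x_t}.
\]
We bound $Q$ in two ways. First, \eqref{eq:info} gives $Q\ge\frac\beta T\sum_te^{-v_t}/x_t$. Second, $v_{t+1}-v_t=(1+o(1))s_t/(Tx_t^2)$, uniformly in $t$ and in the player. Since $x_t\ge(T-t)/T$, summation by parts gives
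\[
Q=(1+o(1))\sum_{t=1}^Tx_t(v_{t+1}-v_t)\ge\frac{1-o(1)}T\sum_{t=1}^Tv_t .
\]
For every real $v$ and every $x>0$, we have $e^{-v}/x+v\ge1-\log x$. Adding the two bounds, we find
\[
2Q\ge1-\int_\eta^{1+\eta}\log x\,dx-o(1).
\]
The integral tends to $-1$ as $\eta\to0$, which proves Theorem~\ref{thm:adv}.

\section{Proof of Lemma~\ref{lem:test}}

For a fixed allowance and fixed rewards, raising $\theta$ can only make a test fail sooner. This gives the monotonicity. At each fixed $\theta$, almost surely $Z_k-k\theta\ne-a'$ for all $k\le N$, because $a'$ has a density. The outcome and the length of the test are then constant near $\theta$, and continuity follows by bounded convergence.

For (a), we may assume $z_i>0$. By Hoeffding's lemma, a reward $X$ of arm $i$ satisfies
\[
\E e^{-8z_i(X-\theta)}\le e^{-8z_i^2+(8z_i)^2/8}=1.
\]
Hence $\exp(-8z_i(Z_k-k\theta))$ is a nonnegative supermartingale starting at $1$. On failure it exceeds $e^{8az_i}$, and the maximal inequality gives (a).

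For (b), let $D$ be the length of the test. Before the last pull, $Z_k-k\theta\ge-(a+1)$, and the last increment is at least $-2$. Wald's identity gives $z_iw_i=\E(Z_D-D\theta)\ge-(a+3)$.

For (c), passing requires $Z_N-N\mu_i\ge N|z_i|-(a+1)\ge N|z_i|/2$, by \eqref{eq:scales}. Hoeffding's inequality gives $1-\varphi_i\le e^{-Nz_i^2/2}$. The function $xe^{-Nx^2/2}$ decreases for $x\ge N^{-1/2}$, and $N\epsilon^2\ge\rho^{-1/4}\ge1$. Evaluating it at $x=\epsilon$ proves (c).

\section{Proof of Lemma~\ref{lem:core}}

We have $\sigma_j\ge f_j>0$ for $j\ge1$, and $\sigma_j$ is nonincreasing. Hence $f_j/\sigma_j=1-(\sigma_j-f_j)/\sigma_j$ is nonincreasing. So $\sigma_j/f_j$ is nondecreasing, while $g_j$ is nonincreasing. Chebyshev's sum inequality with weights $1/\sigma_j$ gives
\begin{equation}\label{eq:cheb}
\frac{\sum_{j=1}^Jg_j/f_j}{\sum_{j=1}^J1/f_j}\le\frac{\sum_{j=1}^Jg_j/\sigma_j}{\sum_{j=1}^J1/\sigma_j}.
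\end{equation}

Put $L=\log(m/\sigma_J)\ge0$. The hypothesis on $\varphi_i$ and Jensen's inequality give
\[
\sigma_{j-1}\ge\sum_i\varphi_i^je^{8a\zeta_i}\ge\sigma_j\exp(8ag_j/\sigma_j).
\]
Taking logarithms and summing, with $\sigma_0=m$, we obtain
\[
\sum_{j=1}^J\frac{g_j}{\sigma_j}\le\frac L{8a}.
\]
This finishes the proof if $L=0$. Otherwise, H\"older's inequality gives $\sigma_j\le m^{1-j/J}\sigma_J^{j/J}=me^{-Lj/J}$, and so
\[
\sum_{j=1}^J\frac1{\sigma_j}\ge\frac1m\sum_{j=1}^Je^{Lj/J}\ge\frac Jm\int_0^1e^{Lx}\,dx=\frac Jm\cdot\frac{e^L-1}L .
\]
The right side of \eqref{eq:cheb} is therefore at most $\frac m{8aJ}\cdot\frac{L^2}{e^L-1}$. By \eqref{eq:c}, the last factor is at most $2c^2$.

\section{Proof of Lemma~\ref{lem:md}}

The polytope $\mathcal P=\{x\in[0,1]^K:\sum_ix_i=m\}$ is the convex hull of the indicators of sets of $m$ arms. The Bregman divergence of $-2\sum_i\sqrt{x_i}$ is
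\[
\mathcal D(u,x)=\sum_i\frac{(\sqrt{u_i}-\sqrt{x_i})^2}{\sqrt{x_i}}.
\]
For a positive vector $x$, let $\Pi x$ minimize $\mathcal D(\cdot,x)$ over $\mathcal P$. It is positive, since the partial derivatives of $\mathcal D(\cdot,x)$ tend to $-\infty$ at zero. Its first-order optimality condition gives $\mathcal D(u,\Pi x)\le\mathcal D(u,x)$ for all $u\in\mathcal P$.

Put $\eta=\lambda^{1/4}/\sqrt{T'}$. Let $\tilde x_{1,i}=1$ for $i\in H$ and $\tilde x_{1,i}=\lambda\rho$ otherwise. In round $t$, the player draws a set $A_t$ with marginals $x_t=\Pi\tilde x_t$, observes the rewards $X_{t,i}$ for $i\in A_t$, and sets
\[
\ell_{t,i}=\frac{(1-X_{t,i})\mathbf 1\{i\in A_t\}}{x_{t,i}},\qquad \tilde x_{t+1,i}^{-1/2}=x_{t,i}^{-1/2}+\eta\ell_{t,i}.
\]
Let $u$ be the indicator of $U$. Direct substitution gives
\begin{align*}
\eta\langle x_t-u,\ell_t\rangle&=\mathcal D(u,x_t)-\mathcal D(u,\tilde x_{t+1})+\mathcal D(x_t,\tilde x_{t+1}),\\
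\mathcal D(x_t,\tilde x_{t+1})&=\sum_i\frac{\eta^2\ell_{t,i}^2x_{t,i}^{3/2}}{1+\eta\ell_{t,i}\sqrt{x_{t,i}}}.
\end{align*}
The conditional mean of the last sum is at most $\eta^2\sum_i\sqrt{x_{t,i}}\le\eta^2\sqrt{mK}$. Also $\E\langle x_t-u,\ell_t\rangle=\E r(A_t)-r(U)$. Summing over $t$ and using the projection inequality, we get
\[
\E\sum_t\big(r(A_t)-r(U)\big)\le\frac{\mathcal D(u,\tilde x_1)}\eta+\eta T'\sqrt{mK}.
\]
Finally, $\lambda\ge\rho$ implies $m\le\sqrt{\lambda mK}$, so
\[
\mathcal D(u,\tilde x_1)\le m+K\sqrt{\lambda\rho}+\frac{|U\setminus H|}{\sqrt{\lambda\rho}}\le\sqrt{\lambda mK}\Big(2+\frac{|U\setminus H|}{\lambda m}\Big).
\]
Substituting the value of $\eta$ proves the lemma.

\section{Proof of Lemma~\ref{lem:pilot}}\label{app:pilot}

\subsection{The schedule}
Give the $k$th pull of a pilot test, for $k\le N$, the \emph{priority}
\[
\min\Big\{2,\ \min_{1\le l<k}\frac{Z_l+a'}{l}\Big\}.
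\]
The pull is needed at a threshold $\theta'\le2$ exactly when its priority is at least $\theta'$. Priorities are nonincreasing within a test, and each is known before the corresponding pull.

In each round, every pilot arm with pulls remaining offers, among the next pulls of its $J$ tests, one of highest priority. Offers with priority below $y$ are ignored. The player serves the $q$ highest remaining offers, or all of them if there are fewer than $q$. She fills the other slots with the highest ranked arms of $V$.

Suppose that $\theta'\in[y,2]$ satisfies $\hat\Psi(\theta')\le1$. Since $\hat f_j\le m$, the number of pulls needed at $\theta'$ is $\pi J\hat w(\theta')\le\pi mT$. Call an arm \emph{active} while it has such a pull outstanding. The set of active arms only shrinks, and active arms are served first. In each round with at least $q$ active arms, $q$ needed pulls are made. Once fewer than $q$ arms are active, all of them are served in every round, and each needs at most $JN$ pulls. Since $q\ge\delta m/4$, all needed pulls are made within
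\[
\pi mT/q+JN\le\delta T/2+o(T)\le T_1
\]
rounds. Thus, for every $\theta'\in[y,2]$, the player either can evaluate $\hat\Psi(\theta')$ or sees an outstanding pull and knows that $\hat\Psi(\theta')>1$. This determines $\theta$.

\subsection{Accuracy of the threshold}
Condition on Phases 1 and 2. Both $\Psi$ and $\hat\Psi$ are nonincreasing. By Lemma~\ref{lem:test}, $\Psi$ is continuous as a map into $(0,\infty]$.

At the threshold $y$ we have $\alpha\ge m-q$, so $f_J\le q$ and $\Psi(y)\ge2$. At the threshold $2$ we have $\alpha=0$, and every test fails within $a+2$ pulls. Hence
\[
\Psi(2)\le\max\{J(a+2)/n,\delta\}=\delta .
\]
There are therefore $\theta_-<\theta_+$ in $(y,2)$ with $\Psi(\theta_-)=1+\delta$ and $\Psi(\theta_+)=1-\delta$.

At any threshold with $\Psi\le2$, the definition \eqref{eq:psi} gives
\begin{equation}\label{eq:range}
w\le2mT/J\quad\text{and}\quad\delta m/2\le f_J\le\dots\le f_0\le m .
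\end{equation}
At such a threshold, $\hat w$ and $\hat f_j$ are unbiased, and different arms contribute independently. Since a test has at most $N$ pulls,
\[
\Var\hat w\le\frac{Nw}\pi=o(m^2T^2),\qquad \Var\hat f_j\le\frac1\pi\sum_{i\notin V}(1-\varphi_i^j)\le\frac m\pi=o(m^2).
\]
The expression \eqref{eq:psi} is a fixed Lipschitz function of $(w/(mT),f_1/m,\dots,f_J/m)$ on a neighborhood of the range \eqref{eq:range}. By Chebyshev's inequality, $\hat\Psi(\theta_-)>1>\hat\Psi(\theta_+)$ with probability $1-o(1)$. On this event, monotonicity gives $\theta\in[\theta_-,\theta_+]$ and hence $|\Psi(\theta)-1|\le\delta$.

\subsection{Regret in the first three phases}
By Lemma~\ref{lem:md} with $U=O$, the regret in Phase 1 is at most $4\sqrt{mKT_1}=(4\sqrt\delta+o(1))\Lambda$. Put $\xi=\sum_{i\in V}|\hat\mu_i-\mu_i|$. The choice of $V$ and the bound $\frac14$ on the variance of a reward give
\begin{equation}\label{eq:V}
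\E r(V)\le4\sqrt{\frac{mK}{T_1}}\le\frac{4\Lambda}{T\sqrt\delta},\qquad \E\xi\le\frac m{2\sqrt N}=o(\Lambda/T).
\end{equation}
The regret in Phase 2 is $N\E r(V)=o(\Lambda)$.

In Phase 3, every arm of $V$ that is left out has $\hat\mu_i\le y$. Therefore
\[
r(A_t)\le r(V)+\xi+\sum_{i\in A_t\cap P}(y-\mu_i).
\]
In expectation, each $\mu_i$ in the last sum can be replaced by the observed reward. If a test receives $k\ge1$ pulls, its last pull has priority at least $y$. Then $Z_{k-1}-(k-1)y\ge-a'$, and so $ky-Z_k\le a+2$. The regret in Phase 3 is thus at most
\[
T_1\E\big(r(V)+\xi\big)+\pi KJ(a+2)\le(4\sqrt\delta+\delta^2+o(1))\Lambda .
\]
Adding the three phases completes the proof.

\section{Proof of Lemma~\ref{lem:time}}

The first assertion is trivial for $j=0$. For $j\ge1$, an arm with $j$ failures is selected in round $t_j+1$. Hence every arm outside $V$ that is left unplayed in that round has at least $j$ failures. Now suppose that the assertion holds in some round. After that round, any arm that is waiting for a test and has fewer than $j$ failures has just failed, and so has freed a slot. There are thus enough free slots for all such arms, and they are selected first. The assertion follows by induction.

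Now condition on Phases 1--3 and assume $|\Psi(\theta)-1|\le\delta$. By \eqref{eq:range}, the $d_j$ are nondecreasing and $d_J\le4T/(J\delta)\le4\delta^2T$. Let $W_j$ be the total length of the $j$th tests of all arms outside $V$, whether or not these tests are run. Then
\[
\E W_j=w,\qquad \Var W_j\le Nw,\qquad |\E F_j-f_j|\le1,\qquad \Var F_j\le m .
\]
Hence $(W_j-w)/(mT)$ and $(F_j-f_j)/m$ tend to zero in probability. In particular, with probability $1-o(1)$ we have $F_J\le f_J+\delta m$ and $F_j\ge\delta m/4$ for all $j$. We work on this event.

During sweep $j$, no test with index above $j$ has started. At most $m-F_j$ arms are accepted, so at least $F_j$ slots are used for tests in every round. Tests with index $j$ take at most $W_j$ pulls in total. An arm that runs a test of lower index in this sweep has fewer than $j-1$ failures at the start of the sweep. By the first assertion, it is played in round $t_{j-1}+1$. There are at most $m$ such arms, so
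\begin{equation}\label{eq:up}
F_j(t_j-t_{j-1})\le W_j+mJN .
\end{equation}
By induction on $j$, this also shows that every $t_j$ is finite.

For the opposite bound, consider the arms of $B$ together with the arms that pass one of their first $j-1$ tests. By the first assertion, all of them are played in every round of sweep $j$. They leave $F_{j-1}$ slots for the other arms. Every arm outside $V$ that is not selected in round $t_j+1$ has failed $j$ tests. It is therefore one of these other arms, and its whole $j$th test took place during sweep $j$. Only $m$ arms are selected in that round, so
\begin{equation}\label{eq:down}
F_{j-1}(t_j-t_{j-1})\ge W_j-mN .
\end{equation}
Since $N=o(T)$, the bounds \eqref{eq:up} and \eqref{eq:down}, together with the concentration of $W_j$ and $F_j$, give \eqref{eq:good} with probability $1-o(1)$.

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

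Lemma~\ref{lem:pilot} covers Phases 1--3. We split the remaining regret into four terms and bound them separately. Let $\mathcal G$ be the event that $|\Psi(\theta)-1|\le\delta$ and \eqref{eq:good} holds. By Lemmas~\ref{lem:pilot} and~\ref{lem:time}, it has probability $1-o(1)$ conditionally on Phases 1 and 2.

\subsection{Decomposition of the regret}
Let $C$ consist of $B$ and the arms outside $V$ that pass one of their $J$ tests, so that $|C|=m-F_J$. Define
\[
G_j=\sum_{i\in O\setminus V}z_i^+\,\mathbf 1\{\text{the first $j$ tests of $i$ fail}\},\qquad
M=\xi+m\epsilon+\sum_{i\in C\setminus V:\ z_i<-\epsilon}|z_i| .
\]
The definition of $\alpha$ implies $\hat\mu_i>\theta-\epsilon$ on $B$ and $\hat\mu_i<\theta$ on $V\setminus B$. Hence every $C'\subset C$ with $|C'|\le m$ satisfies
\begin{equation}\label{eq:M}
\sum_{i\in V\setminus B}z_i^++\sum_{i\in C'}z_i^-\le M .
\end{equation}
Apply \eqref{eq:price}, the first assertion of Lemma~\ref{lem:time}, and \eqref{eq:M} with $C'$ the set of accepted arms. In a round $t$ of sweep $j$, we obtain
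\[
r(A_t)\le G_{j-1}+M+\sum_{i\text{ under test in round }t}z_i^- .
\]

Suppose that Phase 5 is reached. Then $C\subset H$ by Lemma~\ref{lem:time}. Extend $C$ to a set $U$ of $m$ arms by adding arms of $O\setminus C$. We have $|U\setminus H|\le F_J$ and $U\setminus O\subset C$. The equality in \eqref{eq:price}, together with \eqref{eq:M}, gives $r(U)\le G_J+M$. The player need not know $U$. It is determined by the first four phases and the tests drawn in advance, while the rewards of Phase 5 are fresh. Hence Lemma~\ref{lem:md} applies conditionally. The conditional regret in Phase 5 is at most $G_J+M$ per round, plus
\[
Y_5=\delta^{1/4}\Big(3+\frac{F_J}{\delta m}\Big)\Lambda .
\]
Put $Y_5=0$ if Phase 5 is not reached.

Let $Y_{\rm test}$ be the sum of $z_i^-$ over all test pulls in Phase 4. Let $Y_{\rm miss}$ be the total obtained by charging $G_{j-1}$ for each round played in sweep $j$ and $G_J$ for each round of Phase 5. We have shown that the regret in Phases 4 and 5 is at most
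\begin{equation}\label{eq:four}
\E Y_{\rm test}+T\E M+\E Y_{\rm miss}+\E Y_5 .
\end{equation}

\subsection{Tests and wrongly classified arms}
Each arm is tested at most $J$ times. By Lemma~\ref{lem:test}(b),
\[
\E Y_{\rm test}\le KJ(a+3)=(c/2+o(1))\Lambda .
\]
By Lemma~\ref{lem:test}(c), \eqref{eq:scales} and \eqref{eq:V},
\[
T\E M\le T\E\xi+mT\epsilon\big(1+J\rho^{-1}e^{-\rho^{-1/4}/2}\big)=o(\Lambda).
\]

\subsection{Unfound optimal arms}
We first bound $G_0$ in terms of Phases 1 and 2 alone. With $\mu^\circ=\min_{i\in O}\mu_i$,
\[
r(V)=\sum_{i\in O\setminus V}(\mu_i-\mu^\circ)+\sum_{i\in V}(\mu^\circ-\mu_i)^+ .
\]
At least $q$ arms of $V$ have $\hat\mu_i\le y$, so $q(\mu^\circ-y)^+\le\sum_{i\in V}(\mu^\circ-\mu_i)^++\xi$. Since $\theta\ge y$ and $1\le m/q\le4/\delta$,
\[
G_0\le\sum_{i\in O\setminus V}(\mu_i-\mu^\circ)+m(\mu^\circ-y)^+\le\Gamma:=\frac4\delta\big(r(V)+\xi\big).
\]
By \eqref{eq:V}, $T\E\Gamma\le(16\delta^{-3/2}+o(1))\Lambda$. We always have $Y_{\rm miss}\le T\Gamma$, and $\Gamma$ is determined by Phases 1 and 2. Hence the complement of $\mathcal G$ contributes $o(\Lambda)$ to $\E Y_{\rm miss}$.

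Now condition on Phases 1--3, with $|\Psi(\theta)-1|\le\delta$. The conditional mean of $G_j$ is $g_j=\sum_{i\in O\setminus V}z_i^+\varphi_i^j$. Since $G_j$ is nonincreasing in $j$, on $\mathcal G$ we have
\[
Y_{\rm miss}\le TG_J+\sum_{j=1}^J(G_{j-1}-G_J)\Big(d_j+\frac{\delta^2T}J\Big).
\]
The right side is nonnegative on the whole probability space. Also $\sum_j(g_{j-1}-g_j)d_j\le g_0d_J\le4\delta^2T\Gamma$. The conditional mean of $Y_{\rm miss}\mathbf 1_{\mathcal G}$ is therefore at most
\[
Tg_J+\tau(\bar g-g_J)+5\delta^2T\Gamma,\qquad\text{where }\tau=\sum_{j=1}^Jd_j,\quad \bar g=\frac1\tau\sum_{j=1}^Jg_jd_j .
\]
Since $\tau\le(1+\delta)T$ and $\bar g\ge g_J$, the first two terms sum to at most $(1+\delta)T\bar g$.

We apply Lemma~\ref{lem:core} with index set $O$. For $i\in O\setminus V$ we use the pair $(\zeta_i,\varphi_i)=(z_i^+,\varphi_i(\theta))$, which is allowed by Lemma~\ref{lem:test}(a). For $i\in O\cap V$ we use the pair $(0,1)$. Then
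\[
\sigma_j-f_j=\alpha(\theta)+\sum_{i\notin V\cup O}\big(1-\varphi_i(\theta)^j\big)
\]
is nonnegative and nondecreasing in $j$. Since $d_j=w/f_j$, the lemma gives $T\bar g\le c\Lambda/2$. Altogether,
\[
\E Y_{\rm miss}\le\big((1+\delta)c/2+80\sqrt\delta+o(1)\big)\Lambda .
\]

\subsection{The last phase}
On $\mathcal G$, one of the two terms in \eqref{eq:psi} is at least $1-\delta$. If it is the first, then \eqref{eq:good} gives
\[
t_J\ge\tau-d_J-\delta^2T\ge(1-\delta-5\delta^2)T\ge(1-2\delta)T .
\]
Phases 1--3 take more than $2\delta T$ rounds, so Phase 5 is not reached. If it is the second, then $f_J\le2\delta m$ and $F_J\le3\delta m$, so $Y_5\le6\delta^{1/4}\Lambda$. Off $\mathcal G$ we still have $Y_5\le4\delta^{-3/4}\Lambda$. Hence
\[
\E Y_5\le(6\delta^{1/4}+o(1))\Lambda .
\]

Substituting the four bounds in \eqref{eq:four} and adding Lemma~\ref{lem:pilot}, we obtain, uniformly in $\nu$,
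\[
\frac{R(p^\delta,\nu)}\Lambda\le c+6\delta^{1/4}+88\sqrt\delta+\frac{c\delta}2+\delta^2+o(1)\le c+100\,\delta^{1/4}+o(1).
\]

\begin{thebibliography}{99}

\bibitem{avw} V. Anantharam, P. Varaiya, and J. Walrand, \emph{Asymptotically efficient allocation rules for the multiarmed bandit problem with multiple plays, Part I: I.I.D. rewards}, IEEE Trans. Automat. Control 32 (1987).

\bibitem{abl} J.-Y. Audibert, S. Bubeck, and G. Lugosi, \emph{Regret in online combinatorial optimization}, Math. Oper. Res. 39 (2014).

\bibitem{bather} J. A. Bather, \emph{The minimax risk for the two-armed bandit problem}, in Mathematical Learning Models: Theory and Algorithms, Lecture Notes in Statistics 20, Springer, 1983.

\bibitem{bp} T. Bonald and A. Prouti\`ere, \emph{Two-target algorithms for infinite-armed bandits with Bernoulli rewards}, NeurIPS, 2013.

\bibitem{ck} K. Chandrasekaran and R. Karp, \emph{Finding a most biased coin with fewest flips}, COLT, 2014.

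\bibitem{gms} A. Garivier, P. M\'enard, and G. Stoltz, \emph{Explore first, exploit next: the true shape of regret in bandit problems}, Math. Oper. Res. 44 (2019).

\bibitem{ji} K. Ji, Q. Di, Q. Zhao, H. Zhao, and Q. Gu, \emph{Bandits with multiple optimal arms: minimax regret and non-adaptivity}, arXiv:2609.38659, 2026.

\bibitem{kolnogorov} A. V. Kolnogorov, \emph{Finding minimax strategy and minimax risk in a random environment (the two-armed bandit problem)}, Autom. Remote Control 72 (2011).

\bibitem{khn} J. Komiyama, J. Honda, and H. Nakagawa, \emph{Optimal regret analysis of Thompson sampling in stochastic multi-armed bandit problem with multiple plays}, ICML, 2015.

\bibitem{lpxg} L. Lai, H. V. Poor, Y. Xin, and G. Georgiadis, \emph{Quickest search over multiple sequences}, IEEE Trans. Inform. Theory 57 (2011).

\bibitem{toprank} T. Lattimore, B. Kveton, S. Li, and C. Szepesv\'ari, \emph{TopRank: a practical algorithm for online stochastic ranking}, NeurIPS, 2018.

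\bibitem{ls19} T. Lattimore and C. Szepesv\'ari, \emph{An information-theoretic approach to minimax regret in partial monitoring}, COLT, 2019.

\bibitem{mtn} M. L. Malloy, G. Tang, and R. D. Nowak, \emph{The sample complexity of search over multiple populations}, IEEE Trans. Inform. Theory 59 (2013).

\bibitem{robbins} H. Robbins, \emph{Asymptotically subminimax solutions of compound statistical decision problems}, Proc. Second Berkeley Symposium on Mathematical Statistics and Probability, 1951.

\bibitem{vogel} W. Vogel, \emph{An asymptotic minimax theorem for the two armed bandit problem}, Ann. Math. Statist. 31 (1960).

\bibitem{whittle} P. Whittle, \emph{Restless bandits: activity allocation in a changing world}, J. Appl. Probab. 25A (1988).

\end{thebibliography}
\end{document}
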